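\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ren}{r_{\mathrm{en}}}
\newcommand{\rex}{r_{\mathrm{ex}}}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Volatility Models with Time-Varying Heavy Tails:\\ Adaptive Estimation at the Rate of the Lightest Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of realized GARCH-type models whose errors are skewed and have a tail index that changes over time in an unknown way.
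We assume a bounded $b$-th moment, $b\in(1,2]$, only during $k$ spells of $L$ days at unknown dates. On the other days, only the conditional mean is assumed to exist.
Under an overlap condition on the regressors, we determine the minimax rate, including its logarithmic factors, and attain it with one estimator that uses neither $b$, $k$, nor $L$.
In particular, with finitely many long regimes, the rate is that of the lightest tail.
This is possible because volatility is nonnegative.
In a location model, the best rate for signed data is set by the median tail index, and Huber regression with a common threshold is limited by the heaviest tail.
\end{abstract}

\section{Introduction}\label{SEC-1}

Volatility forecasts are a basic input to risk management and portfolio choice, and many of them are built from realized measures of high-frequency data.
Widely used specifications include the HAR model \citep{corsi}, the realized GARCH model \citep{hansen}, and the GARCH-It\^o models \citep{kimwang,song}.
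\citet{kimshin} added the leverage effect and heavy-tailed jumps in the asymmetric realized GARCH-It\^o (ARGI) model.
In that model, estimation amounts to a regression of a nonnegative daily variation on its conditional mean, with skewed errors that may have infinite variance.

When the degree of heavy-tailedness is constant, such regressions are well understood.
With $n$ observations and a finite $b$-th moment, the optimal rate is $n^{(1-b)/b}$, and Huber regression attains it \citep{devroye16,sun}.
See \citet{tajdini} and \citet{vanparys} for recent optimality results.
\citet{kimshin} obtained this rate for the ARGI model, and \citet{shin} allowed $b$ to differ across assets.

On the other hand, there is much evidence that tail indices move over time \citep{dehaan,lipeng,massacci}.
\citet{kimshin} found such movements in the daily variation of the S\&P 500 index. They left as an open problem the construction of an estimator that adapts to them and avoids the choice of tuning parameters.
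A natural plan is to estimate the tail index locally and to favor the light-tailed periods.
However, under moment conditions, these periods cannot be recognized.
A heavy-tailed period may contain no large observation, in which case it looks calm while its average is far from the conditional mean.
Methods for heterogeneous samples such as that of \citet{devroye23} exclude this difficulty by assuming symmetric errors, which is not tenable for volatility.

In this paper, we solve the problem.
Suppose that the errors have a bounded conditional $b$-th moment during $k$ spells of $L$ days, and let $K=n/L$.
We show that the minimax rate is
\begin{equation}\label{rates}
\ren=\left\{\frac{\log(eK/k)}{L}\right\}^{(b-1)/b}
\qquad\text{or}\qquad
\rex=\frac{\log(eK/k)}{L^{(b-1)/b}\,\{\log(eK)\}^{1/b}},
\end{equation}
according to whether the spells may depend on past data (endogenous) or occur at fixed unknown dates (exogenous).
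One estimator attains both rates for all $b$, $k$, and $L\ge 6\log n$, so adaptation costs only a constant factor.
For example, one finite-variance spell covering a fixed fraction of the sample gives the rate $n^{-1/2}$, however heavy the tails are elsewhere.
The reason is that an unseen tail can only pull the average of nonnegative data downward.
Hence, evidence that a fitted volatility is too low is valid in every period, and we select the lowest fit against which there is no such evidence.

Several ingredients have precedents.
Confidence bounds from betting martingales are developed in \citet{wsr}.
For a nonnegative scalar sequence, \citet{mineiro} bounds the running mean from below under heavy tails, and \citet{ryu} obtain a tuning-free lower bound with rate $(\log n/n)^{1/2}$ for i.i.d.\ data with finite variance.
Our statistic also uses sparse mixtures \citep{ingster}, averaging over starting dates \citep{roberts}, and self-normalized step sizes \citep{auer}. Minimizing a fit under one-sided constraints comes from frontier estimation \citep{aigner}.
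The closest minimax result is that of \citet{carpentier} on one-sided contamination.
Given $K$ independent observations, of which $k\le K/2$ are $N(\theta,1)$ and the rest are stochastically larger, they obtain the rate $\log(K/k)/\sqrt{\log K}$.
After scaling by $L^{-1/2}$, this agrees with $\rex$ at $b=2$.
In our problem no observation is contaminated, the error laws are unknown and dependent, and the parameter enters through a nonlinear recursion.

Section \ref{SEC-2} sets out the model.
Section \ref{SEC-3} defines the estimator and gives the upper and lower bounds.
Section \ref{SEC-4} compares it with Huber regression and with what is possible for signed data.
Section \ref{SEC-5} concludes, and the Appendix contains the proofs.

\section{ARGI models with time-varying heavy-tailedness}\label{SEC-2}

Let $X_t$ be a log-price with instantaneous variance $\sigma_t^2$. Let $R_i=X_i-X_{i-1}$, and let $V_i$ be the quadratic variation of $X$ on day $i$, including jumps.
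Proposition 1 of \citet{kimshin} gives $E[V_i\mid\FF_{i-1}]=h_i(\theta_0)$, where
\[
h_i(\theta)=\omega+\gamma h_{i-1}(\theta)+\beta\int_{i-2}^{i-1}\sigma_t^2\,dt-\alpha R_{i-1},\qquad\theta=(\omega,\gamma,\alpha,\beta).
\]
As in that paper, we base inference on this low-frequency relation and leave the intra-day dynamics unspecified.

Let $\hat V_i$ and $RV_i$ be estimators of $V_i$ and of the integrated volatility.
The parameter space $\Theta$ is a product of compact intervals, on which $\omega\le\omega_u$ and $0\le\gamma\le\gamma_u<1$, with $\omega_u$ the right endpoint for $\omega$.
Define
\[
\hat h_i(\theta)=\frac{\omega}{1-\gamma}+\sum_{j\ge1}\gamma^{j-1}(\beta RV_{i-j}-\alpha R_{i-j}).
\]
The record may start before day 1, and regressors that precede it are set to zero.
Let $\|\cdot\|$ be the Euclidean or spectral norm and $x_+=\max(x,0)$. Put
\begin{gather*}
\mu_i=E[\hat V_i\mid\FF_{i-1}],\qquad \eta=\max_{1\le i\le n}|\mu_i-\hat h_i(\theta_0)|,\\
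G_i=1+\sup_{\theta\in\Theta}\big\{|\hat h_i(\theta)|+\|\nabla\hat h_i(\theta)\|+\|\nabla^2\hat h_i(\theta)\|\big\},\qquad
Q(\theta)=\frac1n\sum_{i=1}^n\frac{\hat h_i(\theta)}{G_i}.
\end{gather*}

\begin{remark}
The random variable $\eta$ collects the errors due to intra-day sampling and initialization.
With $m$ observations per day, equation (3.1) and Assumption 1(d) of \citet{kimshin} give $\eta=O_p(m^{-1/4})$, apart from a term that decays geometrically in the length of the pre-sample record.
We make no assumption on $\eta$, and it appears additively in our bounds.
\end{remark}

For $b\in(1,2]$ and $M>0$, we call day $i$ \emph{$(b,M)$-light}, or simply light, if
\[
E\big[|\hat V_i-\mu_i|^b\mid\FF_{i-1}\big]\le(MG_i)^b.
\]
Let $\cS$ be the event that $\{1,\dots,n\}$ contains $k$ disjoint intervals, each consisting of $L$ light days.
These spells may depend on past shocks, as in observation-driven tail index models.
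We call the spells \emph{exogenous} if there are $k$ such non-random intervals whose days are almost surely light.
In either case, their dates are unknown.

We also need the regressors in a spell to overlap with those in the whole sample.
For $\kappa\in(0,1]$, let $\cD$ be the event that
\begin{equation}\label{design}
\frac1{|I|}\sum_{i\in I}\frac{\{\hat h_i(\theta')-\hat h_i(\theta)\}_+}{G_i}+\{Q(\theta)-Q(\theta')\}_+\ \ge\ \kappa\|\theta-\theta'\|
\end{equation}
for all $\theta,\theta'\in\Theta$ and all intervals $I\subset\{1,\dots,n\}$ with $|I|\ge L/12$.
That is, a fit that differs from another and is not higher on average must be lower on some days of each such interval.
The event $\cD$ involves only the observed regressors.
The following proposition shows that it reduces to identifiability when the regressors are close to a stationary sequence.

\begin{proposition}\label{prop-design}
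Suppose that $\beta>0$ on $\Theta$.
Let $(Z_i)_{i\in\mathbb Z}$ be an integrable, stationary, and ergodic sequence in $\mathbb R^2$, such that no nonzero linear combination of the coordinates of $Z_0$ is a.s.\ a function of $(Z_j)_{j<0}$.
Put $\bar\gamma=(1+\gamma_u)/2$ and
\[
e_i=\min\Big\{1,\ \sum_{j\ge1}\bar\gamma^{\,j}\big\|(RV_{i-j},R_{i-j})-Z_{i-j}\big\|\Big\}.
\]
There are $\kappa,c>0$, depending only on $\Theta$ and the law of $(Z_i)$, such that $P(\cD)\to1$ under the following two conditions:
\begin{enumerate}
\item[(a)] with probability tending to one, the average of $e_i$ over every interval of at least $L/12$ days is at most $c$;
\item[(b)] either $\liminf L/n>0$, or $(Z_i)$ is geometrically $\beta$-mixing and $L\ge\log^4n$.
\end{enumerate}
\end{proposition}

Since $e_i\le1$, condition (a) leaves room for rare large jumps whose law changes over time.

\section{Estimation procedure}\label{SEC-3}

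\subsection{Model parameters estimation}

We first define weights that select the days on which one fit exceeds another.
For $a=(\theta,\theta',u)$ in the compact set $\mathcal A=\Theta^2\times\{u\in\mathbb R^4:\|u\|=1\}$, let
\[
\phi_i(a)=\frac1{G_i}\int_0^1u^\top\nabla\hat h_i\big(\theta+x(\theta'-\theta)\big)\,dx.
\]
Then $|\phi_i|\le1$, and $\phi_i$ is $2$-Lipschitz.
If $\theta'-\theta=\epsilon u$ with $\epsilon>0$, then $\phi_i(a)=\{\hat h_i(\theta')-\hat h_i(\theta)\}/(\epsilon G_i)$.
Fix a dense sequence $a_1,a_2,\dots$ in $\mathcal A$.
For each $p\ge1$, which we suppress from the notation, define
\[
w_i=\frac{\phi_i(a_p)_+}{G_i},\qquad y_i=w_i\hat V_i,\qquad
W_S(\lambda,\theta)=\prod_{i\in S}\frac{1+\lambda y_i}{1+\lambda w_i\hat h_i(\theta)}.
\]
Empty products equal one.
The quantity $W_S(\lambda,\theta)$ is the wealth of a bettor who wagers, with stake $\lambda>0$ on the days in $S$, that $\hat h_i(\theta)$ is too low.

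Next, we average over stakes and dates.
For $\ell=1,2,4,\dots$ with $\ell\le n$, divide the sample into consecutive \emph{blocks} of $\ell$ days, and drop an incomplete last block.
For a day $t$ in a block $I$, let $\tau_t$ be the smallest power of two with
\begin{equation}\label{tau}
\tau_t^2\ge\ell+\sum_{i\in I,\ i\le t}y_i^2.
\end{equation}
Define
\begin{equation}\label{mixture}
\cW(\theta)=\max_{T\le n}\ \sum_{p,\ell,t,\nu,q}\frac{\ell\,2^{-p-|\nu|-q}}{6n^2}\ \prod_{I}\frac{1+2^{-q}\,W_{I\cap(t,T]}(2^\nu/\tau_t,\theta)}{1+2^{-q}}.
\end{equation}
Here $p,q\ge1$ and $\nu\in\mathbb Z$, the product is over the blocks of length $\ell$, and $t$ ranges over their days.
The coefficients in \eqref{mixture} sum to at most one.
For a confidence level $1-\delta\in(0,1)$, let
\[
\hat\theta\in\arg\min\Big\{Q(\theta):\ \theta\in\Theta,\ \ \min_{i\le n}\hat h_i(\theta)\ge0,\ \ \cW(\theta)\le2/\delta\Big\}.
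\]
The feasible set is compact because $\cW$ is lower semicontinuous.
We take a measurable minimizer, or a fixed point of $\Theta$ if the set is empty.
We name $\hat\theta$ the \emph{envelope estimator}.
It does not depend on $b$, $M$, $k$, $L$, or $\kappa$.

Our analysis of $\hat\theta$ uses the following conditions.

\begin{assumption}\label{assumption1}~
\begin{enumerate}
\item[(a)] $(\hat V_i,RV_i,R_i)$ is adapted to $(\FF_i)$, $\hat V_i\ge0$, and $\mu_i<\infty$ a.s.
\item[(b)] $\theta_0\in\Theta$ and $\omega_0\le\omega_u-\kappa$.
\item[(c)] $n\ge3$, $6\log n\le L\le n$, and $1\le k\le n/L$.
\end{enumerate}
\end{assumption}

\begin{remark}
We do not require stationarity, mixing, symmetry, or regular variation of the errors.
If a realized measure can be negative, we use its positive part, and the resulting bias enters $\eta$.
\end{remark}

The following theorem is our main result.

\begin{theorem}\label{Thm-upper}
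Under Assumption \ref{assumption1}, there is a constant $C$, depending only on $b$, $M$, $\kappa$, $\delta$, $\Theta$, and the sequence $(a_p)$, such that the following hold.
\begin{enumerate}
\item[(a)] We have $P\big(\{\|\hat\theta-\theta_0\|>C(\ren+\eta)\}\cap\cS\cap\cD\big)\le\delta$.
\item[(b)] If the spells are exogenous, then $P\big(\{\|\hat\theta-\theta_0\|>C(\rex+\eta)\}\cap\cD\big)\le\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
If one light spell has length proportional to $n$, the bound is $C\{n^{(1-b)/b}+\eta\}$, with no logarithmic factor.
This is the rate that \citet{kimshin} obtain when the moment condition holds on every day and $b$ is known.
Since $|\hat h_{n+1}(\hat\theta)-\hat h_{n+1}(\theta_0)|\le G_{n+1}\|\hat\theta-\theta_0\|$, the gain carries over to forecasts made during a heavy-tailed period.
\end{remark}

\begin{remark}
The proof uses only three properties of $\hat h_i$: it is predictable, it is twice continuously differentiable on a convex compact set, and it has a free additive intercept.
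Thus, the theorem also applies to the HAR model, and to the GARCH model with squared returns in place of $\hat V_i$.
\end{remark}

\subsection{Minimax lower bounds}

We now show that the rates \eqref{rates} cannot be improved around any light-tailed model.
Fix a baseline process $(\hat V_i^\circ,RV_i,R_i)$ satisfying Assumption \ref{assumption1}, with parameter $\theta^\circ$ and $\omega^\circ\le\omega_u-2\kappa$, for which every day is a.s.\ $(b,M/2)$-light.
Let $\mathcal P$ consist of the models
\[
\hat V_i=\hat V_i^\circ+U_i,
\]
where $(U_i)$ is nonnegative, is independent of the baseline, and has a constant conditional mean $\bar u\le\kappa$ given its own past.
The filtration is enlarged by $(U_i)$.
The parameter $\theta_0$ of such a model is $\theta^\circ$ with its intercept increased by $(1-\gamma^\circ)\bar u$.
Every model in $\mathcal P$ satisfies Assumption \ref{assumption1} and has the same $\eta$ and the same event $\cD$ as the baseline.

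\begin{theorem}\label{Thm-lower}
Suppose that $k=1$ or $kL\le n/2$.
There is $c>0$, depending only on $b$, $M$, $\kappa$, and $\gamma_u$, such that every estimator $\tilde\theta$ satisfies
\[
\sup_{P\in\mathcal P}P\big(\{\|\tilde\theta-\theta_0\|\ge c\,\ren\}\cap\cS\big)\ge\frac13
\qquad\text{and}\qquad
\sup_{P\in\mathcal P_{\mathrm{ex}}}P\big(\|\tilde\theta-\theta_0\|\ge c\,\rex\big)\ge\frac13,
\]
where $\mathcal P_{\mathrm{ex}}\subset\mathcal P$ consists of the models with exogenous spells.
The estimator may know $b$, $M$, $k$, and $L$, and may observe the baseline and $(U_i)$ separately.
\end{theorem}

\begin{remark}
Adding two opposite price jumps of size $(U_i/2)^{1/2}$ during day $i$ increases $V_i$ by $U_i$ and changes neither regressor.
Hence, in the low-frequency model, the lower bound persists even if the whole price path is observed.
It is driven by the intercept, and it makes no claim about the term $\eta$.
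When $k\asymp K$, the two rates differ by the factor $\{\log(eK)\}^{1/b}$.
The gain for exogenous spells comes from the few spells that are unusually informative, and an endogenous spell can end just as it becomes informative.
\end{remark}

\section{A comparison of three rates}\label{SEC-4}

To isolate the roles of nonnegativity and time ordering, we consider the submodel with only an intercept.
Let $V_1,\dots,V_n$ be independent with a common mean $\omega\in[1,2]$.
The sample consists of $J$ consecutive regimes of equal length, where $J\ge3$ is odd and fixed.
The regimes carry the indices $1<b_1\le\dots\le b_J\le2$ in an unknown order, and $E|V_i-\omega|^{b_j}\le1$ in the regime with index $b_j$.

We say that $r_n$ is the minimax rate if the following two statements hold for large $n$.
For each $\delta>0$, some estimator has error at most $C_\delta r_n$ with probability at least $1-\delta$ in every model.
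For some $c>0$, every estimator has error at least $cr_n$ with probability at least $1/3$ in some model.

\begin{theorem}\label{Thm-three}
The minimax rate is $n^{(1-b)/b}$, where
\begin{enumerate}
\item[(a)] $b=b_J$, if the $V_i$ are nonnegative;
\item[(b)] $b=b_{(J+1)/2}$, if the $V_i$ may take either sign;
\item[(c)] $b=b_1$, if the $V_i$ are nonnegative and the estimator must be a symmetric function of them.
\end{enumerate}
\end{theorem}

In this submodel, the OLS, quasi-likelihood, Huber, and Adjusted-Huber estimators of \citet{kimshin} are symmetric, including their Hill-based choice of threshold.
For indices $(1.1,1.5,2)$, their worst-case error is therefore at least of order $n^{-1/11}$.
No method that is also valid for signed data can improve on $n^{-1/3}$ over that larger class.
The envelope estimator attains $n^{-1/2}$.

\section{Conclusions}\label{SEC-5}

In this paper, we find the minimax rates for the low-frequency ARGI model under time-varying heavy-tailedness, for both endogenous and exogenous light-tailed spells.
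One estimator attains them without a truncation level, a bandwidth, or an estimate of the tail index.

The results are theoretical.
We have not optimized the constants or studied the estimator numerically, and a fast algorithm for it remains to be developed.
The overlap condition \eqref{design} can fail when the regressors occupy different regions in different regimes, and the optimal rate in that case is open.

\appendix
\section{Appendix}

Write $\rho=(b-1)/b$.
The constants $c$ and $C$ may change from line to line and never depend on $n$, $L$, or $k$.
We use Ville's inequality: a nonnegative martingale started at a value at most one ever exceeds $x$ with probability at most $1/x$.
We also use the bound $E|\sum_i\xi_i|^b\le2\sum_iE|\xi_i|^b$ for martingale differences \citep{vonbahr}.

\subsection{Proof of Proposition \ref{prop-design}}

\textbf{Proof of Proposition \ref{prop-design}.}
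Define $\phi_i^*$ as $\phi_i$, with $(Z_j)$ as the regressors.
The function $\hat h_i$ and its first two derivatives are affine in the regressors, with lag-$j$ coefficients bounded by $C\bar\gamma^{\,j}$.
Since $G_i\ge1$ and $|\phi_i|,|\phi_i^*|\le1$, we get $\sup_a|\phi_i(a)-\phi_i^*(a)|\le Ce_i$.

Let $\mathcal A_0$ be the compact set of $a\in\mathcal A$ with $\theta'-\theta=\|\theta'-\theta\|u$.
We claim that $E|\phi_0^*(a)|>0$ on $\mathcal A_0$.
By the assumption on $(Z_i)$, an affine function of $Z_{-1},Z_{-2},\dots$ with summable coefficients vanishes a.s.\ only if all of its coefficients vanish.
Suppose that $\phi_0^*(a)=0$ a.s.
If $\theta\ne\theta'$, the first lag gives $(\alpha,\beta)=(\alpha',\beta')$, the second gives $\gamma=\gamma'$ because $\beta>0$, and the constant gives $\omega=\omega'$.
If $\theta=\theta'$, the same steps applied to the gradient give $u=0$.
Both conclusions are contradictions.
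By continuity, $E|\phi_0^*(a)|\ge4\kappa$ on $\mathcal A_0$ for some $\kappa>0$. Hence,
\[
E[\phi_0^*(a)_+]+\{-E\phi_0^*(a)\}_+\ge\tfrac12E|\phi_0^*(a)|\ge2\kappa.
\]
The left side of \eqref{design}, divided by $\|\theta-\theta'\|$, is the sample version of this expression.
Taking $c$ small, it suffices to show that the averages of $\phi_i^*(a)$ and $\phi_i^*(a)_+$ converge in probability to their means, uniformly over $a$ and over intervals of at least $L/12$ days.
By the Lipschitz property, we may fix $a$.

If $\liminf L/n>0$, this follows from the ergodic theorem, since the centered partial sums up to time $n$ are uniformly $o(n)$ a.s.
In the mixing case, truncate the regressors at lag $N=\lceil\log^2n\rceil$.
The expected maximum change in $\phi_1^*,\dots,\phi_n^*$ is at most $Cn\bar\gamma^N\to0$.
Split an interval into $2N$ arithmetic progressions of step $2N$.
Each has at least $c\log^2n$ terms, and the joint law of its terms is within total variation distance $Cne^{-cN}$ of an i.i.d.\ law.
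Hoeffding's inequality and a union bound over at most $2Nn^2$ progressions complete the proof.
\done

\subsection{Proof of Theorem \ref{Thm-upper}}

For given $p$ and $\theta$, put
\[
\bar y_i=w_i\mu_i,\qquad d_i=y_i-\bar y_i,\qquad g_i=w_i\{\mu_i-\hat h_i(\theta)\},\qquad
W_S^0(\lambda)=\prod_{i\in S}\frac{1+\lambda y_i}{1+\lambda\bar y_i}.
\]
Each factor of $W_S^0$ is nonnegative and has conditional mean one, whether or not the day is light.
If $\eta\le1$, then $0\le\bar y_i\le2$.
Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, every $\theta$ with $\min_i\hat h_i(\theta)\ge0$ satisfies
\begin{equation}\label{pathwise}
\log W_S(\lambda,\theta)\ge\lambda\sum_{i\in S}(d_i+g_i)-\frac{\lambda^2}2\sum_{i\in S}y_i^2.
\end{equation}
The same bound holds for $W_S^0(\lambda)$ with $g_i$ replaced by zero.

\begin{lemma}\label{Lemma-gap}
Let $c_0=\kappa^2/8$.
There is an integer $\bar p$, depending only on $\kappa$ and $(a_p)$, with the following property on $\cD\cap\{\eta\le1\}$.
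Suppose that $\theta\in\Theta$ satisfies $\min_i\hat h_i(\theta)\ge0$, $Q(\theta)\le Q(\theta_0)+\eta$, and $\epsilon:=\|\theta-\theta_0\|>16\eta/\kappa^2$.
Then, for some $p\le\bar p$,
\begin{equation}\label{gap}
|g_i|\le\min(2,2\epsilon)\ \text{ for all }i,\qquad
\sum_{i\in I}g_i\ge c_0\epsilon|I|\ \text{ for all intervals with }|I|\ge L/12.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lemma-gap}.}
Choose $\bar p$ such that $a_1,\dots,a_{\bar p}$ is a $\kappa^2/32$-net of $\mathcal A$.
Let $a=(\theta,\theta_0,(\theta_0-\theta)/\epsilon)$, and take $p\le\bar p$ with $\|a_p-a\|\le\kappa^2/32$.
Then
\[
g_i=w_i\{\mu_i-\hat h_i(\theta_0)\}+\epsilon\,\phi_i(a_p)_+\,\phi_i(a)\ \ge\ -\eta+\epsilon\{\phi_i(a)_+^2-\kappa^2/16\}.
\]
By \eqref{design} with $\theta'=\theta_0$, the average of $\phi_i(a)_+$ over $I$ is at least $\kappa-\eta/\epsilon\ge\kappa/2$.
So the average of its square is at least $\kappa^2/4$, which gives the second claim.
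The identity above gives $|g_i|\le\eta+\epsilon\le2\epsilon$.
Finally, $|g_i|\le2$ because $\bar y_i\in[0,2]$ and $w_i\hat h_i(\theta)\in[0,1]$.
\done

\medskip
From now on, $\ell$ is the largest power of two not exceeding $L/3$. Thus, $\ell$ is even and $\ell>L/6\ge\log n$. Put
\[
H=n/\ell\in[3K,6K),\qquad A=\log(H/k),\qquad B=\log H,
\]
so that $1\le A\le B\le\ell$.
Each spell contains two blocks.
On $\cS$, select $2k$ blocks consisting of light days, and choose them non-randomly in the exogenous case.
We call the first $k$ of them \emph{early} and the last $k$ \emph{late}.

Let $v=A$ in part (a) of the theorem and $v=B$ in part (b).
Let $c_1=\min\{c_0/8,(b-1)/(16M)\}$.
Let $\lambda_*$ be the largest integer power of two not exceeding $c_1(v/\ell)^{1/b}$, and $\bar\tau$ the largest not exceeding $1/(\lambda_*H)$. Then
\begin{equation}\label{stake}
\lambda_*\le c_0/8,\qquad \ell(\lambda_*M)^b\le(b-1)v/16,\qquad A/(\lambda_*\ell)\le Cr,
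\end{equation}
where $r=\ren$ in part (a) and $r=\rex$ in part (b).
Within a block, $\tau_t$ is nondecreasing.
For $j\ge0$, the \emph{$j$-th epoch} of a block is the possibly empty interval of its days on which $\tau_t=2^{-j}\bar\tau$.

\begin{lemma}\label{Lemma-events}
Fix $p$, $\delta'\in(0,1)$, and $C_2>0$.
There are constants $C$, $C_3$, and $H_0$, free of $p$ and with $C$ free of $C_2$, for which the following is true.
In part (b), assume that $k\ge\sqrt H$ and $H\ge H_0$.
Outside an event of probability at most $4\delta'$, these statements hold on $\cS\cap\{\eta\le1\}$:
\begin{enumerate}
\item[(i)] $\lambda_*\tau_t\le CH^2$ for every day $t$ of every early block;
\item[(ii)] the first half $I'$ of some early block satisfies $\sum_{i\in I'}d_i\ge-CA/\lambda_*$;
\item[(iii)] for every block and every $j\ge0$, every initial segment $S$ of the $j$-th epoch satisfies $\sum_{i\in S}d_i\le C2^{-j}\bar\tau(B+j)$;
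\item[(iv)] for some $s=2^{-q}\ge1/(8H)$ with $q\ge1$,
\[
(1+s)^{-H}\prod_{I\ \mathrm{late}}\big\{1+se^{C_3A}W_I^0(\lambda_*)\big\}\ge C_2H^5.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lemma-events}.}
Define
\[
\tilde d_i=d_i\,\mathbf 1\{i\text{ is light},\ \bar y_i\le2\},\qquad z_i=\frac{\lambda_*\tilde d_i}{1+\lambda_*\bar y_i},\qquad\tilde W_I=\prod_{i\in I}(1+z_i).
\]
The indicator is predictable. So $\tilde d_i$ and $z_i$ are martingale differences, and $E[|\tilde d_i|^b\mid\FF_{i-1}]\le M^b$ on every day.
On $\cS\cap\{\eta\le1\}$, we have $\tilde d_i=d_i$ and $\tilde W_I=W_I^0(\lambda_*)$ on the selected blocks.
Both $\lambda_*\tilde d_i$ and $z_i$ are at least $-1/2$. For $z\ge-1/2$,
\begin{equation}\label{elementary}
(1+z)^b\le1+bz+2|z|^b,\qquad e^{-z}\le(1+z)^{-1}\le1-z+2|z|^b.
\end{equation}
We show that each statement fails with probability at most $\delta'$.

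Consider (i).
By Markov's inequality, with probability at least $1-\delta'$,
\[
\Big(\sum_{i\le n}\tilde d_i^{\,2}\Big)^{1/2}\le\Big(\sum_{i\le n}|\tilde d_i|^b\Big)^{1/b}\le Cn^{1/b}.
\]
Then $\tau_t\le6\sqrt\ell+Cn^{1/b}\le Cn^{1/b}$ on the early blocks, and $\lambda_*\tau_t\le C(vH)^{1/b}\le CH^2$.

Consider (iii).
Fix a block and $\tau=2^{-j}\bar\tau$.
The first day $\sigma$ of the block with $\tau_\sigma=\tau$ is a stopping time, infinite if there is no such day.
By Ville's inequality and a union bound, with probability at least $1-\delta'$,
\[
\max_T W^0_{(\sigma,T]}(1/\tau)\le2^{j+1}H/\delta'\quad\text{for all blocks and all }j\ge0.
\]
If $T$ lies in the epoch, \eqref{tau} gives $\sum_{\sigma\le i\le T}y_i^2\le\tau^2$. In particular, $d_\sigma\le y_\sigma\le\tau$.
Thus, \eqref{pathwise} yields $\sum_{\sigma\le i\le T}d_i\le\tau\{3/2+\log(2^{j+1}H/\delta')\}$.

Consider (ii) and (iv) in part (a).
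Fix a non-random collection of $k$ blocks, and let $S$ be the union of their first halves.
By \eqref{stake}, \eqref{elementary}, and successive conditioning,
\[
E\exp\Big(-\lambda_*\sum_{i\in S}\tilde d_i\Big)\le e^{kA},\qquad E\prod_I\tilde W_I^{-1}\le e^{kA},
\]
where the product is over the collection.
There are at most $(eH/k)^k\le e^{2kA}$ collections.
Hence, each of the bounds
\[
\lambda_*\sum_{i\in S}\tilde d_i\ge-3kA-\log(1/\delta'),\qquad\prod_I\tilde W_I\ge\delta'e^{-3kA}
\]
holds for all collections with probability at least $1-\delta'$.
Applied to the early blocks, the first gives (ii).
For (iv), let $s$ be the power of two in $(k/(2H),k/H]$.
By the second bound, the left side of (iv) is at least
\[
e^{-k}\big(e^{(C_3-1)A}/2\big)^k\,\delta'e^{-3kA}\ge\delta'e^{(C_3-6)kA}.
\]
Since $kA\ge A+\log k=B$ and $H\ge3$, this exceeds $C_2H^5$ for large $C_3$.

Consider (ii) and (iv) in part (b), where the selected blocks are non-random.
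By the von Bahr--Esseen and Markov inequalities, the sum of $\tilde d_i$ over the first halves of the early blocks is at least $-C(k\ell)^{1/b}$ with probability at least $1-\delta'$.
One of these halves then has a sum of at least $-C\ell^{1/b}k^{-\rho}$.
This gives (ii), because
\[
\lambda_*\ell^{1/b}k^{-\rho}\le Bk^{-\rho}=(A+\log k)k^{-\rho}\le CA.
\]
For (iv), condition on the past at the start of a late block $I$.
Then $\tilde W_I$ has mean one, and its $b$-th moment is at most $\exp\{2\ell(\lambda_*M)^b\}\le H^{(b-1)/8}$ by \eqref{stake} and \eqref{elementary}.
Let $x=H^{-1/4}$.
By \eqref{elementary}, for large $H_0$, the conditional mean of $(1+x\tilde W_I)^{-1}$ is at most
\[
1-x+2x^bH^{(b-1)/8}=1-x\{1-2H^{-(b-1)/8}\}\le1-x/2.
\]
Thus, $\prod_{I\text{ late}}(1+x\tilde W_I)\ge\delta'e^{kx/2}$ with probability at least $1-\delta'$.
Let $s$ be the power of two in $(kx/(8H),kx/(4H)]$.
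Since $kx\ge H^{1/4}$, we have $s\ge1/(8H)$. Also, $se^{C_3A}\ge x$ for $C_3\ge4$.
The left side of (iv) is therefore at least $\delta'e^{kx/4}\ge\delta'\exp(H^{1/4}/4)$, which exceeds $C_2H^5$ for large $H_0$.
\done

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm-upper}.}
If $k<\sqrt H$ or $H<H_0$, then $B\le CA$, so $\ren\le C\rex$ and (b) follows from (a).
Thus, in part (b), we may impose the additional conditions of Lemma \ref{Lemma-events}.
If $\eta>\kappa$, then $\|\hat\theta-\theta_0\|\le C\eta$ because $\Theta$ is bounded.
We therefore work on $\cS\cap\cD\cap\{\eta\le\kappa\}$.

\emph{A feasible point.}
Replace every $W$ in \eqref{mixture} by $W^0$.
The stake $2^\nu/\tau_t$ is $\FF_t$-measurable, and at most one factor of the product changes when $T$ increases by one.
So each product, and hence the weighted sum, is a nonnegative martingale in $T$.
By Ville's inequality, the maximum of the sum is at most $2/\delta$ with probability at least $1-\delta/2$.

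Let $\theta^+\in\Theta$ be $\theta_0$ with its intercept increased by $(1-\gamma_0)\eta$.
Then $\hat h_i(\theta^+)=\hat h_i(\theta_0)+\eta\ge\mu_i\ge0$, so $W_S(\lambda,\theta^+)\le W_S^0(\lambda)$ for all $S$ and $\lambda$.
On the above event, $\theta^+$ is feasible. It follows that $\hat\theta$ is feasible and $Q(\hat\theta)\le Q(\theta_0)+\eta$.

Apply Lemma \ref{Lemma-events} to every $p\le\bar p$ with $\delta'=\delta/(8\bar p)$.
This removes a further probability of at most $\delta/2$, and the rest of the argument is deterministic.
Suppose that $\epsilon=\|\hat\theta-\theta_0\|$ satisfies
\begin{equation}\label{far}
\epsilon>16\eta/\kappa^2\qquad\text{and}\qquad\lambda_*\ell\epsilon\ge C_1A.
\end{equation}
We show that $\cW(\hat\theta)>2/\delta$ if $C_1$ is a sufficiently large constant.
This contradicts feasibility and, by \eqref{stake}, proves the theorem.
Take $p$ from Lemma \ref{Lemma-gap} with $\theta=\hat\theta$.
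Since $\ell/2>L/12$, \eqref{gap} applies to blocks and half blocks.

\emph{Case 1: $\tau_t>\bar\tau$ on some day in the first half of an early block.}
By (i), every day $t$ in the second half of that block satisfies $H^{-1}\le\lambda_*\tau_t\le CH^2$.
Hence, $\lambda_*=2^\nu/\tau_t$ for some $\nu$ with $2^{|\nu|}\le CH^2$.
With $q$ from (iv), these $\ell/2$ terms of \eqref{mixture} have total coefficient at least $cH^{-5}$, where $c$ is free of $C_1$ and $C_2$.

On $[0,2]$, the derivative of $x\mapsto\log(1+\lambda_*x)$ lies in $[\lambda_*-2\lambda_*^2,\lambda_*]$.
By \eqref{gap}, \eqref{stake}, and \eqref{far}, every block $I$ satisfies
\[
\log\frac{W_I(\lambda_*,\hat\theta)}{W_I^0(\lambda_*)}\ge\sum_{i\in I}(\lambda_*g_i-2\lambda_*^2|g_i|)\ge\frac{c_0}2\lambda_*\ell\epsilon\ge C_3A,
\]
provided that $C_1\ge2C_3/c_0$.
All late blocks come after $t$, and the factor of any other block is at least $(1+s)^{-1}$.
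By (iv), each of the chosen products is at least $C_2H^5$ at $T=n$.
Thus, $\cW(\hat\theta)\ge cC_2$.
We fix $C_2$ so that $cC_2>2/\delta$, which also determines $C_3$ and $H_0$.

\emph{Case 2: $\tau_t\le\bar\tau$ on the first half of every early block.}
Let $I'$ be as in (ii).
Its intersections $E_j$, $j\ge0$, with the epochs of its block form a partition of $I'$ into intervals.
With $C$ as in (iii), put
\[
\Delta_j=\sum_{i\in E_j}g_i,\qquad N_j=C2^{-j}\bar\tau(B+j)-\sum_{i\in E_j}d_i.
\]
By (iii), $N_j\ge0$, and the sum of $d_i$ over any final segment of $E_j$ is at least $-N_j$.
By (ii), \eqref{far}, and $\bar\tau B\le1/\lambda_*$,
\[
\sum_jN_j\le C\bar\tau B+CA/\lambda_*\le c_0\epsilon\ell/8
\]
for large $C_1$.
On the other hand, $\sum_j\Delta_j\ge c_0\epsilon\ell/2$ by \eqref{gap}.
Since $\sum_{j\ge0}2^{-j/2}<4$, some $j$ satisfies
\begin{equation}\label{epoch}
\Delta_j/2-N_j\ge c_0\epsilon\ell\,2^{-j/2}/32.
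\end{equation}
In particular, $\Delta_j>0$ and $|E_j|\ge\Delta_j/(2\epsilon)$.

Let $T$ be the last day of $E_j$, and let $t$ be any of its first $\lceil\Delta_j/(4\epsilon)\rceil$ days.
By \eqref{epoch}, there are at least $c_0\ell2^{-j/2}/64$ such days.
Because $|g_i|\le\min(2,2\epsilon)$, the sum of $g_i$ over $(t,T]$ is at least $\Delta_j/2-2$.
Also, $1\le\tau_t=\tau_T\le2^{-j}/(\lambda_*H)$ and $\sum_{t<i\le T}y_i^2\le\tau_t^2$.
By \eqref{pathwise}, \eqref{far}, and \eqref{epoch},
\[
\log W_{(t,T]}(1/\tau_t,\hat\theta)\ge\frac{\Delta_j/2-N_j}{\tau_t}-3\ge\frac{c_0C_1}{32}H2^{j/2}-3.
\]
Keep only the terms of \eqref{mixture} with these $p$, $\ell$, and $t$, and with $\nu=0$ and $q=1$.
Each product is at least $W_{(t,T]}(1/\tau_t,\hat\theta)/3$. Therefore,
\[
\cW(\hat\theta)\ge cH^{-2}2^{-j/2}\exp\big(c_0C_1H2^{j/2}/32\big)\ge cC_1^2,
\]
where the last step uses $e^x\ge x^2/2$ and $c$ is free of $C_1$.
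This exceeds $2/\delta$ for large $C_1$.
\done

\subsection{Proof of Theorem \ref{Thm-lower}}

The proof combines the rare-outcome device of \citet{bahadur} with a mixture identity of the kind used for contamination models \citep{carpentier}.
We use a stopped likelihood ratio, so that the conditional mean can be kept correct on every day.

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm-lower}.}
For $p_0\in(0,1/2]$ and $\zeta\in(0,1/10]$ to be chosen, set
\[
p_1=(1+\zeta)p_0,\qquad x=c_2p_0^{-1/b},\qquad c_2=\min(\kappa/2,M/8).
\]
Then $xp_1\le\kappa$.
Suppose that $U_i=x\xi_i$, where $\xi_i$ is conditionally Bernoulli with success probability at most $p_1$.
The centered conditional $L^b$ norm of $U_i$ is then at most $2xp_1^{1/b}\le M/2$, so day $i$ is light.

In the null model, $U_i=x\xi_i$ with i.i.d.\ Bernoulli$(p_0)$ variables, and every day is light.
All alternatives will have conditional mean $xp_1$.
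Their intercept therefore exceeds that of the null by $(1-\gamma^\circ)c_2\zeta p_0^\rho$.
We say that an estimator errs if it misses the intercept by at least half of this amount.
For any mixture of alternatives, the error probabilities under the null and under the mixture sum to at least one minus their total variation distance.

Let $N=\lfloor n/L\rfloor$, and let $N_0$ be a large absolute constant.
If $N<N_0$, both rates are at most $Cn^{-\rho}$.
Take $p_0=1/n$, $\zeta=1/10$, and the alternative with i.i.d.\ Bernoulli$(p_1)$ variables.
Every day is light and the total variation distance is at most $1/10$, which proves both claims.

Now let $N\ge N_0$, so that $k\le N/2$.
Put $\pi=(k/N)^{1/2}$ and $A_0=\log(1/\pi)\ge\frac12\log2$.
Let $v=1+A_0$ for the first claim and $v=\log N$ for the second.
In both cases, $\max(1,A_0)\le v\le\log n$. Take
\[
p_0=v/L\le1/6,\qquad\zeta=A_0/(10v).
\]
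Then $\zeta p_0^\rho=A_0/(10L^\rho v^{1/b})$, which is at least $c\,\ren$ or $c\,\rex$, respectively.

We define three laws on $\{0,1\}^L$.
Let $P_0$ be the i.i.d.\ Bernoulli$(p_0)$ law.
Let $T$ be the first time at which the number of successes is at least $8v$.
Under $P_1$, the success probability is $p_1$ up to and including time $T$, and $p_0$ afterwards.
By Chernoff's bound,
\begin{equation}\label{chernoff}
P_1(T\le L)\le\exp\{(e-1)Lp_1-8v\}\le e^{-6v}.
\end{equation}
At most $8v+1\le9v$ successes occur by time $T$, and failures decrease the likelihood ratio. Thus,
\[
dP_1/dP_0\le(1+\zeta)^{9v}\le e^{0.9A_0}<1/\pi.
\]
It follows that $P_2=(P_0-\pi P_1)/(1-\pi)$ is a probability law with full support.
Given any history, $p_0$ is a convex combination, with positive weights, of the conditional success probabilities under $P_1$ and $P_2$.
The former is at least $p_0$, so the latter is at most $p_0$.

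Divide the first $NL$ days into $N$ segments of length $L$, and mark each independently with probability $\pi$.
Given the marks, draw $(\xi_i)$ independently across segments, from $P_1$ on marked segments and from $P_2$ on the others.
Use i.i.d.\ Bernoulli$(p_0)$ variables on the remaining days.
For fixed marks, let $p_i'\le p_1$ be the conditional success probability on day $i$. Define
\[
U_i=x\xi_i+z\xi_i',\qquad z=100nxp_1,
\]
where, given the whole sequence $(\xi_j)$, the $\xi_i'$ are independent Bernoulli variables with success probabilities $x(p_1-p_i')/z\le1/(100n)$.
Then $U_i$ has conditional mean $xp_1$ given the past, so each choice of marks defines a model in $\mathcal P$.
Averaged over the marks, $(\xi_i)$ has exactly its null law.
Hence, the mixture is within total variation distance $1/100$ of the null.

On a marked segment with $T>L$, we have $p_i'=p_1$ and $\xi_i'=0$ throughout, so all of its days are light.
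By \eqref{chernoff}, the number of such segments under the mixture is binomial with mean at least
\[
0.99\sqrt{kN}\ge\max(1.4k,\ 0.99\sqrt N).
\]
By Chebyshev's inequality, this number is below $k$ with probability at most $13N^{-1/2}$.
Thus, the probabilities of erring on $\cS$, under the null and under the mixture, sum to at least $0.99-13N^{-1/2}\ge2/3$.
Either the null or some fixed choice of marks gives the first claim.

For the second claim, use the i.i.d.\ Bernoulli$(p_1)$ law on the marked segments and keep $P_2$ on the others.
By \eqref{chernoff}, this changes the mixed law of $(\xi_i)$ by at most $Ne^{-6v}=N^{-5}$ in total variation.
Every marked segment is now almost surely light, so every choice of at least $k$ marks gives a model in $\mathcal P_{\mathrm{ex}}$.
The remaining choices have probability at most $13N^{-1/2}$, and we conclude as before.
\done

\subsection{Proof of Theorem \ref{Thm-three}}

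\textbf{Proof of Theorem \ref{Thm-three}.}
In each part, $b$ denotes the stated index.
We begin with the upper bounds.
For (a), apply Theorem \ref{Thm-upper} with zero regressors, $\Theta=[1,3]\times\{0\}^3$, $k=1$, and $L=n/J$.
Here $\eta=0$, $G_i$ is a constant $G$, and \eqref{design} holds with $\kappa=1/G$.
For (b), take the median of the $J$ regime averages.
It lies within the range of the $(J+1)/2$ averages with the largest indices, and each of these has error $O_p(n^{-\rho})$, uniformly over the models, by the von Bahr--Esseen inequality.
For (c), the same inequality applies to the sample mean.

For the lower bounds, let $\epsilon=cn^{-\rho}$.
Let $Y_i$ be i.i.d., equal to $10n\epsilon$ with probability $1/(10n)$ and to zero otherwise.
Then $EY_i=\epsilon$, and all the $Y_i$ vanish with probability at least $0.9$.
For small $c$ and every $b'\le b$,
\[
(E|Y_i-\epsilon|^{b'})^{1/b'}\le2\epsilon(10n)^\rho\le1/(2J).
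\]
In each part, we give two models whose means differ by $\epsilon$ and under which the laws of the estimator are within total variation distance $0.1+o(1)$. This proves the lower bounds.

For (a), compare $V_i=1$ with $V_i=1+Y_i$.

For (b), the first model has $V_i=1+\epsilon-Y_i$ in the first $(J+1)/2$ regimes and $V_i=1$ elsewhere.
The second has $V_i=1+\epsilon$ in those regimes and $V_i=1+Y_i$ elsewhere.
In each model, assign the smallest indices to the regimes that contain $Y_i$.
The means are $1$ and $1+\epsilon$, and the samples coincide when all the $Y_i$ vanish.

For (c), the first model has $V_i=1+\xi_i$ with i.i.d.\ Bernoulli$(1/2)$ variables.
In the second, the regime with index $b_1$ has $V_i=1+\xi_i+JY_i$ with success probability $1/2-(J-1)\epsilon$.
Its other regimes have $V_i=1+\xi_i$ with success probability $1/2+\epsilon$.
The means are $3/2$ and $3/2+\epsilon$, and the moment bounds hold by Minkowski's inequality.
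When all the $Y_i$ vanish, a symmetric estimator is a function of $\sum_i\xi_i$.
By \citet{ehm}, a sum of independent Bernoulli$(p_i)$ variables whose probabilities average $1/2$ is within total variation distance $4\sum_i(p_i-1/2)^2/(n+1)$ of the Binomial$(n,1/2)$ law.
Here this is at most $4J^2\epsilon^2=o(1)$.
\done

\end{document}
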